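\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ea}{e_{\mathrm{any}}}
\newcommand{\ec}{e_{\mathrm{cvx}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\bf How many samples, and where: an asymptotic law for regions of attraction computed from data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
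This paper studies how many noise-free samples of an unknown $M$-Lipschitz vector field on $\R^n$ are needed to certify its horizon-$T$ Region of Attraction (RoA) with volume error $\varepsilon$, and where to take them. The admissible and target sets are semi-algebraic with Lipschitz boundary, and the target is interior and satisfies a non-degeneracy condition. For each such system, to leading order as $\varepsilon\to0$, the answer is $\cK\varepsilon^{-n}$ within a factor $O((1+MT)n^2\log 2n)$, where $\cK$ is given by an explicit integral. The lower bound holds for every sound method. The upper bound is attained, with two rounds of sampling and no model, by the differential inclusion behind the data-driven moment-Sum of Squares (SoS) hierarchy. In terms of volume, this relaxation is therefore optimal within a factor that tends to one as $n$ grows with $MT$ fixed.
\end{abstract}

\section{Introduction}

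A stability guarantee is useful only together with the set of initial states to which it applies. For polynomial models, this set can be approximated over a finite horizon by convex optimisation, from outside~\cite{HK} and from inside~\cite{KHJ}. Without a model, one may rely on samples of the vector field and a bound on its Lipschitz constant, as in set-membership identification~\cite{MN}. Each sample is then an experiment, and the guarantee depends on how the experiments are spent.

Several convex methods work from such information. Piecewise affine Lyapunov functions are obtained by cone programming in~\cite{TLJ} and by linear programming in~\cite{KTGO}, where samples are added wherever the certificate fails. The starting point of this work is the method of Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO}. There, the data define a differential inclusion whose best-case and worst-case RoA are approximated by the moment-SoS hierarchy. Convergence for dense datasets is given without a rate, and experiments show that the position of the samples matters. A scalar example also suggests that the inclusion, although it admits non-Lipschitz behaviour, is no more conservative than one extremal Lipschitz model.

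Sample counts are known for neighbouring problems. Logarithmically many trajectories certify practical stability in~\cite{SPM}. For reachable sets estimated from random trajectory endpoints, \cite{LTSM1,LTSM2} give minimax bounds that agree up to a factor exponential in the dimension. For certified optimisation of a Lipschitz function, the noise-free cost of each instance is described by an integral~\cite{BCG,Zhao}, again up to an exponential factor.

Much finer laws exist in quantisation theory~\cite{Zador,GL}, which describes the point sets minimising a weighted mean distance. Three ideas below come from there: the exponent $n/(n+1)$ in the optimal density, the lower bound by comparison with balls, and the negligible cost of singular weights. That theory does not apply directly. The uncertainty on a vector field is not the distance to the data, and a perturbed trajectory changes its own position relative to the samples.

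This work gives such a law for the finite horizon RoA of each individual nonlinear system satisfying Assumptions~\ref{asm:data}--\ref{asm:generic}, in the limit of many samples. The necessary and the sufficient number of samples differ by a factor that is polynomial in $n$, linear in $MT$, and otherwise independent of the system. The lower bound uses models with the prescribed Lipschitz bound $M$, and the upper bound uses the inclusion of~\cite{KTO}. The result thus says where to sample, what $M$ costs, and how much the relaxation can lose.

Section~\ref{sec:data} sets the problem and introduces an example. Section~\ref{sec:main} states the law, and section~\ref{sec:analysis} draws its consequences. The proofs are collected in the appendices.

\medskip\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean or induced norm, $\omega_n$ the volume of the unit ball, and $E^\delta$ the open $\delta$-neighbourhood of a set $E$. On a boundary, $\sigma$ is the surface measure and $\nu$ the outer unit normal. The symbol $\nabla$ denotes Jacobian matrices and gradients. The flow of a field $g$ is $\phi^g_t$, and $\phi_t\triangleq\phi^f_t$. The infimum of the densities of periodic coverings of $\R^n$ by unit balls is $\theta_n$. Rogers~\cite{Rogers} proved that $\theta_n\le n\ln n+n\ln\ln n+5n$ for $n\ge3$.

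\section{Data-driven region of attraction}\label{sec:data}

\subsection{Problem statement}

Consider $\dot x=f(x)$ on $\R^n$, a horizon $T>0$, an admissible set $X$ and a target $X_T$. A curve on $[0,T]$ is \emph{admissible} if it stays in $X$ and ends in $X_T$. The RoA $X_0(f)$ is the set of states whose trajectory is admissible.

\begin{assumption}\label{asm:data}
The field $f:\R^n\to\R^n$ is $M$-Lipschitz and $M>0$ is known. A dataset is a finite set $D=\{(x_i,f(x_i))\}$ of exact samples, which may be taken anywhere in $\R^n$.
\end{assumption}

\begin{assumption}\label{asm:sets}
$X$ and $X_T\subset\inte X$ are compact and semi-algebraic. Near each boundary point, each is the epigraph of a Lipschitz function in suitable orthonormal coordinates.
\end{assumption}

Let $\cT$ be the compact set of points of $\partial X\cup\partial X_T$ at which the boundary is not a $C^2$ hypersurface, or at which $f^\top\nu=0$.

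\begin{assumption}\label{asm:generic}
For $\sigma$-almost every $b\in\partial X_T\setminus\cT$, one has $\phi_{-T}(b)\notin\partial X$, and $\phi_t(b)\neq b$ for $0<t\le T$.
\end{assumption}

\begin{remark}
State constraints may be active, and the target may have corners or be tangent to the flow. The target is called \emph{trapping} if $\partial X_T$ is $C^2$ and $f^\top\nu<0$ on it. In that case no periodic orbit meets $\partial X_T$.
\end{remark}

\subsection{Certifiable and relaxed regions}

Let $\cF_D$ be the set of $M$-Lipschitz fields that interpolate $D$, and put
\[
X_0^\forall(D)\triangleq\bigcap_{g\in\cF_D}X_0(g),\qquad X_0^\exists(D)\triangleq\bigcup_{g\in\cF_D}X_0(g).
\]
The relaxation of~\cite{KTO} replaces $\cF_D$ with the differential inclusion
\begin{equation}\label{eq:inclusion}
\dot x\in F_D(x)\triangleq\{y\in\R^n\mid \|y-f(x_i)\|\le M\|x-x_i\|\ \text{ for all } i\}.
\end{equation}
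Its worst-case RoA $X_0^\star(D)$ consists of the states from which all solutions are admissible. Its best-case RoA $X_0(D)$ consists of those from which at least one is. Hence
\[
X_0^\star(D)\subset X_0^\forall(D)\subset X_0(f)\subset X_0^\exists(D)\subset X_0(D).
\]
We compare the two errors
\begin{align*}
\ea(D)&\triangleq\min\left\{\vol\left(X_0(f)\setminus X_0^\forall(D)\right),\ \vol\left(X_0^\exists(D)\setminus X_0(f)\right)\right\},\\
\ec(D)&\triangleq\max\left\{\vol\left(X_0(f)\setminus X_0^\star(D)\right),\ \vol\left(X_0(D)\setminus X_0(f)\right)\right\}.
\end{align*}
Their infima over datasets of at most $N$ samples are written $\ea(N)\le\ec(N)$.

\begin{remark}
Call a method \emph{sound} if its inner or outer approximation is valid for every $M$-Lipschitz field. If such a method collects $D$ when run on $f$, it behaves identically on each $g\in\cF_D$. Its error is therefore at least $\ea(D)$, whatever its certificates, its computing power or its way of choosing samples.
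\end{remark}

\subsection{Illustration on a toy example}

The examples of~\cite{KTO} are the cases $n=1,2$ of the $1$-Lipschitz field
\begin{equation}\label{eq:toy}
f(x)=-v(\|x\|)\frac{x}{\|x\|},\qquad
v(s)=\begin{cases}s/2-2s^3,& s\le1/2,\\ 1/2-s,& s\ge1/2.\end{cases}
\end{equation}
Take $X=[-0.8,0.8]^n$, and let $X_T$ be the ball of radius $1/4$. The RoA is the ball of radius $R=\frac12(1+3e^{-T})^{-1/2}$.

An informal calculation for $n=M=1$ shows two effects. First, a speed error $e$ on $[s,s+ds]\subset(1/4,R)$ moves the boundary $R$ by $e\,v(R)\,ds/v(s)^2$, so that different places have different weights. Second, between two samples at distance $\ell$ on a stretch of slope $a$, the interval $F_D(x)$ extends at most $(1-a^2)\ell/2$ from $f(x)$. Samples are thus more informative where $f$ nearly saturates its bound. The next section makes both effects precise in any dimension.

\section{The sampling framework}\label{sec:main}

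\subsection{Local geometry of the uncertainty set}

For a matrix $A$ with $\|A\|\le1$, let $S_A\triangleq(I-A^\top A)^{1/2}$. The following identity expresses that the Halmos dilation~\cite{Halmos} of $A$ is orthogonal.

\begin{lemma}\label{lem:dilation}
For all $\xi,d\in\R^n$,
\[
\|\xi\|^2-\|A\xi+S_{A^\top}d\|^2=\|S_A\xi-A^\top d\|^2-\|d\|^2.
\]
\end{lemma}
\begin{proof}
Expand both sides and use $S_{A^\top}A=AS_A$.
\end{proof}

Suppose that $M=1$ and that $f$ is affine with Jacobian $A$, $\|A\|<1$. By Lemma~\ref{lem:dilation}, the velocity $f(x)+S_{A^\top}d$ belongs to $F_D(x)$ exactly when
\[
\|d\|\le\min_i\|S_A(x-x_i)-A^\top d\|.
\]
Distances to the data should therefore be measured through $S_A$, while the velocity errors are shaped by $S_{A^\top}$.

\subsection{Sample complexity}

The relevant part of the boundary of the target is the relatively open set
\[
\Sigma\triangleq\{b\in\partial X_T\setminus\cT\mid\phi_{-t}(b)\in\inte X\ \text{ for all }t\in[0,T]\}.
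\]
For almost every $x$, define $A(x)\triangleq\nabla f(x)/M$, the \emph{slack} $\Delta(x)\triangleq\det S_{A(x)}$, and the \emph{sensitivity}
\begin{equation}\label{eq:m}
m(x)\triangleq M\sum_{\substack{t\in(0,T):\\ b=\phi_t(x)\in\Sigma}}\det\nabla\phi_{t-T}(x)\;
\frac{\left\|S_{A(x)^\top}\nabla\phi_t(x)^\top\nu(b)\right\|}{|f(b)^\top\nu(b)|}.
\end{equation}
Appendix~\ref{app:flows} shows that $m$ is well defined and integrable. It vanishes outside $X$. Finally, set
\begin{equation}\label{eq:K}
J\triangleq\int_X\left(m^n\Delta\right)^{\frac1{n+1}}dx,\qquad
\cK\triangleq\frac{J^{n+1}}{\omega_n},\qquad
\kappa\triangleq1+2(n+1)MT.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:data}--\ref{asm:generic},
\[
\frac{n}{n+1}\left(\frac{\cK}{\kappa}\right)^{1/n}
\le\liminf_{N\to\infty}N^{1/n}\ea(N)
\le\limsup_{N\to\infty}N^{1/n}\ec(N)
\le(\theta_n\cK)^{1/n}.
\]
\end{theorem}

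When $\cK>0$, a volume error $\varepsilon$ thus requires at least $(1-o(1))\cK\varepsilon^{-n}/(\mathrm{e}\kappa)$ samples with any sound method, while $(1+o(1))\theta_n\cK\varepsilon^{-n}$ samples suffice for the relaxation. The ratio $\mathrm{e}\theta_n\kappa$ is $O((1+MT)n^2\log2n)$. At equal numbers of samples, the two bounds on the error differ by the factor
\begin{equation}\label{eq:ratio}
(1+1/n)(\theta_n\kappa)^{1/n},
\end{equation}
which tends to $1$ as $n\to\infty$ whenever $\log(1+MT)=o(n)$.

The theorem follows from two more precise statements. The first applies to any distribution of the samples.

\begin{proposition}\label{prop:lower}
Let Assumptions~\ref{asm:data}--\ref{asm:generic} hold, and let $D_N$ have at most $N$ samples. Suppose that, along a sequence $N\to\infty$, the measures $N^{-1}\sum_i\delta_{x_i}$ converge vaguely to a measure $\mu$ whose absolutely continuous part has density $\lambda$. Then, along this sequence,
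\begin{equation}\label{eq:lower}
\liminf N^{1/n}\ea(D_N)\ge\frac n{n+1}\int_{\{m\Delta>0\}}m\left(\frac{\Delta}{\kappa\,\omega_n\lambda}\right)^{1/n}dx.
\end{equation}
If the target is trapping, one may replace $\ea(D_N)$ with either of
\[
\sup_{g\in\cF_{D_N}}\vol(X_0(f)\setminus X_0(g)),\qquad\sup_{g\in\cF_{D_N}}\vol(X_0(g)\setminus X_0(f)).
\]
\end{proposition}
\begin{proof}
See appendix~\ref{app:lower}.
\end{proof}

The second shows that good positions can be found without knowing $f$.

\begin{proposition}\label{prop:upper}
For each $\eta>0$ there is a two-round sampling rule, using only $M$, $T$, $X$, $X_T$ and the budget $N$, whose datasets $D_N$ have at most $N$ samples and satisfy
\[
\limsup_{N\to\infty}N^{1/n}\ec(D_N)\le(\theta_n\cK)^{1/n}+\eta
\]
for every system obeying Assumptions~\ref{asm:data}--\ref{asm:generic}.
\end{proposition}
\begin{proof}
See appendix~\ref{app:upper}.
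\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The upper bound follows from Proposition~\ref{prop:upper} as $\eta\to0$. Every sequence of datasets has a subsequence to which Proposition~\ref{prop:lower} applies, with $\int\lambda\le1$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
J\le\left(\int_{\{m\Delta>0\}}m\,(\Delta/\lambda)^{1/n}\right)^{\frac n{n+1}}\left(\int\lambda\right)^{\frac1{n+1}}
\end{equation}
whenever the first integral on the right is finite. Hence the right-hand side of~\eqref{eq:lower} is at least $\frac n{n+1}(\cK/\kappa)^{1/n}$.\hfill$\square$

\begin{remark}
The last part of Proposition~\ref{prop:lower} gives an asymptotic form of the extremal model suggested in~\cite{KTO}. Let the target be trapping, let $\cK>0$, and use the data of Proposition~\ref{prop:upper}. As $N\to\infty$ and then $\eta\to0$, a \emph{single} $M$-Lipschitz interpolant accounts for the excess volume of the best-case RoA up to the factor~\eqref{eq:ratio}. Another one does so for the deficit of the worst-case RoA.
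\end{remark}

\subsection{Toy example revisited}

System~\eqref{eq:toy} satisfies the assumptions for all $n$, all $T$ and all $M\ge1$, and its target is trapping. With $s=\|x\|$, the sensitivity vanishes unless $1/4<s<R$, where
\begin{equation}\label{eq:toym}
m=\frac{R^{n-1}v(R)}{s^{n-1}v(s)^2}\sqrt{M^2-v'(s)^2},\qquad
\Delta=\left(1-\frac{v'(s)^2}{M^2}\right)^{\frac12}\left(1-\frac{v(s)^2}{M^2s^2}\right)^{\frac{n-1}2}.
\end{equation}
For $T=1$, almost all of a large budget should go to the shell $0.25<\|x\|<0.345$. This is consistent with the improvement reported in~\cite{KTO} when samples are added at $\pm0.3$.

\section{Consequences for data collection}\label{sec:analysis}

\subsection{Influence of the data position}

If $\cK>0$, the equality case of~\eqref{eq:holder} shows that the bound~\eqref{eq:lower} is minimised by
\[
\lambda^\star=J^{-1}(m^n\Delta)^{1/(n+1)}.
\]
The rule of Proposition~\ref{prop:upper} approximates this density. Locally, it covers space with ellipsoids $\{\xi\mid\|S_{A(x)}\xi\|\le\text{const}\}$, which are long in the directions where $f$ nearly saturates its bound. Trajectories that graze a constraint or meet a corner need a finer mesh, but an arbitrarily small share of the budget.

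\subsection{Influence of the Lipschitz bound and of the horizon}

Let $\Omega_\Sigma=\{\phi_{-t}(b)\mid b\in\Sigma,\ 0<t<T\}$. Almost everywhere on this set, $m\Delta>0$ is equivalent to $\|\nabla f\|<M$. Theorem~\ref{thm:main} therefore gives a dichotomy. If $\|\nabla f\|=M$ almost everywhere on $\Omega_\Sigma$, the relaxation achieves an error $o(N^{-1/n})$. Otherwise no sound method improves on the order $N^{-1/n}$.

A long horizon need not make data more expensive. In example~\eqref{eq:toy}, fix $n\ge2$ and $M>1$, and let $T\ge1$. Up to constants depending on $n$ and $M$, one has $\Delta\asymp1$, $1/2-R\asymp e^{-T}$ and $m\asymp e^{-T}(1/2-s)^{-2}$ in~\eqref{eq:toym}. Integration yields $\int m\asymp1$ and $\cK\asymp e^{-T}$. Hence
\[
\limsup_{N\to\infty}N\,\ec(N)^n\le Ce^{-T},
\]
whereas $\liminf N\,\ea(D_N)^n\ge c/T$ for data equidistributed in $X$. On this example, uniform sampling wastes a factor of order at least $e^T/T$, whatever method processes the data.

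\subsection{Limitations}

All limits are taken for a fixed system, and the value of $N$ from which they become accurate is not estimated. The results concern the sets $X_0(D)$ and $X_0^\star(D)$ that the hierarchy of~\cite{KTO} approximates, and give no bound on the SoS degree. The factors $\theta_n$ and $\kappa$ are not claimed to be optimal.

\section{Conclusion}

Under Assumptions~\ref{asm:data}--\ref{asm:generic}, one explicit integral governs the asymptotic number of samples needed to certify a finite horizon RoA, and its integrand indicates where they belong. On well-placed data, replacing Lipschitz models with a differential inclusion costs at most a polynomial factor in samples. Noisy data, infinite horizons and the exact constant in a fixed dimension are left open.

\appendix

\section{Lipschitz flows}\label{app:flows}

We use Rademacher's theorem, the area formula and Vitali's covering theorem. We also use Kirszbraun's theorem: an $M$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $M$-Lipschitz extension to $\R^n$. Finally, two Lipschitz maps have the same derivative almost everywhere on the set where they coincide. All these facts are in~\cite{Federer}.

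\begin{lemma}\label{lem:flows}
Let Assumptions~\ref{asm:data} and~\ref{asm:sets} hold, and let $g$ be $M$-Lipschitz.
\begin{enumerate}
\item[(a)] Almost every $x$ is \emph{regular} for $g$, meaning that $g$ is differentiable at $\phi^g_t(x)$ for almost every $t$. At such a point $\nabla\phi^g_t(x)$ exists for all $t$ and solves the variational equation, and
\[
\rho^g_t(x)\triangleq\det\nabla\phi^g_{-t}(x)=\exp\left(-\int_0^t\dv g(\phi^g_{-s}(x))\,ds\right).
\]
We write $\rho_t$ for $\rho^f_t$.
\item[(b)] If $M$-Lipschitz fields $g_j$ tend to $f$ locally uniformly and $F_j\to F$ in $L^1_{\rm loc}$, then $F_j\circ\phi^{g_j}_t\to F\circ\phi_t$ in $L^1_{\rm loc}$ for each $t$.
\item[(c)] The map $\Xi(b,t)\triangleq\phi_{-t}(b)$ is a local bi-Lipschitz homeomorphism on $(\partial X_T\setminus\cT)\times\R$. Almost every $b\in\partial X_T\setminus\cT$ is regular for $f$, and the Jacobian of $\Xi$ is then $|f(b)^\top\nu(b)|\rho_t(b)$.
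\item[(d)] The compact set $\cN\triangleq\bigcup_{|t|\le T}\phi_t(\cT)$ has volume zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The maps $\phi^g_t$ are bi-Lipschitz with constant $e^{M|t|}$, so they preserve null sets. Rademacher's and Fubini's theorems give regularity almost everywhere. Along a regular trajectory, the linearisation remainder for a deviation of size $h$ has integral $o(h)$, by dominated convergence. Gr\"onwall's lemma and Liouville's formula conclude.

(b) This is clear for a fixed continuous function. Composition with these flows is uniformly bounded on $L^1$, so the general case follows by density.

(c) Near a transversal point, a defining function of $\partial X_T$ varies along trajectories at a rate bounded away from zero. The crossing time and crossing point are thus Lipschitz functions of the state, and they invert $\Xi$ for small $t$. Composing with the flow covers all $t$. Since regularity is invariant under the flow, almost every $b$ is regular. The Jacobian follows from $\partial_t\Xi=-\nabla\phi_{-t}(b)f(b)$.

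(d) The non-smooth boundary points form a semi-algebraic set of dimension at most $n-2$, which sweeps a null set. At a smooth point $b$ with $f(b)$ tangent, take a boundary curve $b(s)=\phi_s(b)+o(s)$. Then $\phi_{t-s}(b(s))=\phi_t(b)+o(s)$. The Lipschitz map $(b,t)\mapsto\phi_t(b)$ is therefore singular at such points whenever it is differentiable, and the area formula applies.
\end{proof}

By (c) and the area formula, every measurable $r\ge0$ satisfies
\begin{equation}\label{eq:area}
\int r\,m\,dx=M\int_\Sigma\rho_T(b)\int_0^Tr(x)\,\|S_{A(x)^\top}p\|\,dt\,d\sigma(b),
\end{equation}
where $x=\Xi(b,t)$ and $p=\nabla\phi_t(x)^\top\nu(b)$. In particular $\int m\le MTe^{(n+1)MT}\sigma(\partial X_T)$.

\begin{lemma}\label{lem:crude}
For small $\delta$, consider the states $x_0$ for which some curve within uniform distance $\delta$ of $(\phi_t(x_0))_{0\le t\le T}$ differs from it in admissibility. Their volume is at most $C_0\delta$, where $C_0$ depends only on $M$, $T$, $X$, $X_T$ and $\|f(0)\|$.
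\end{lemma}
\begin{proof}
Let $\mathrm{sd}$ be the signed distance to $\partial X$, positive inside. For such a state, either $\dist(\phi_T(x_0),\partial X_T)\le\delta$ or $|\min_{[0,T]}\mathrm{sd}(\phi_t(x_0))|\le\delta$. The first case has volume $O(\delta)$.

By Assumption~\ref{asm:sets}, there are $c>0$, finitely many balls $B_i$ covering $\partial X$ and unit vectors $u_i$ such that $\mathrm{sd}$ grows at rate at least $c$ along $u_i$ in the concentric ball $3B_i$. Choose an integer $j$ and $t_0=T/j$ so that, for $|t|\le t_0$, the map $\phi_t-\mathrm{id}$ is $(c/2)$-Lipschitz and, near $X$, small compared with the radii of the $B_i$. Then $F(x)=\min_{[0,t_0]}\mathrm{sd}(\phi_t(x))$ grows at rate at least $c/2$ along $u_i$ in $2B_i$. For small $\delta$ these balls cover $\{|F|\le\delta\}$, which has volume $O(\delta)$ by Fubini's theorem. In the second case, $\phi_{lt_0}(x_0)$ belongs to this set for some $0\le l<j$.
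\end{proof}

\section{Lower bound for all methods}\label{app:lower}

This appendix proves Proposition~\ref{prop:lower}. Rescaling time leaves $m$, $\Delta$ and $\kappa$ unchanged, so we take $M=1$.

A \emph{patch} is a relatively open set $U$ with compact closure in $\Sigma$, on which $f^\top\nu$ has a constant sign $-\varsigma$, and such that $\Xi$ is injective on $\overline U\times[0,T]$. For small $\delta>0$, the map $\Xi$ is still injective on $\overline U\times[-2\delta,T+2\delta]$, with image in $\inte X$. Moreover, for $0<|t|<2\delta$, one has $\Xi(b,t)\in X_T$ exactly when $\varsigma t<0$. Put
\[
\Omega=\Xi(U\times(0,T)),\quad\Omega'=\Xi(U\times(-2\delta,T+2\delta)),\quad Y_U=\Xi(U\times(T-\delta,T+\delta)).
\]
The coordinate $\tau(\Xi(b,t))=t$ is locally Lipschitz on $\Omega'$, with bounded gradient, and $f^\top\nabla\tau=-1$. Differentiating $\phi_{\tau(x)}(x)\in\Sigma$ gives $\varsigma\nabla\tau=\nabla\phi_\tau^\top\nu/|f^\top\nu|$. The term of~\eqref{eq:m} due to $U$ is therefore
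\[
m_U(x)=\|S_{A(x)^\top}P(x)\|,\qquad P(x)\triangleq\varsigma\,\rho_{T-\tau(x)}(x)\nabla\tau(x),\qquad x\in\Omega.
\]

\begin{lemma}\label{lem:volume}
Let $g$ be $1$-Lipschitz and equal to $f$ outside a compact subset of $\Omega$. If $\|g-f\|_\infty$ is small enough, then
\[
\vol(Y_U\cap X_0(f))-\vol(Y_U\cap X_0(g))=\int_\Omega\frac{\rho^g_{T-\tau}}{\rho_{T-\tau}}\,P^\top(g-f)\,dx.
\]
\end{lemma}
\begin{proof}
Trajectories of $g$ cannot cross the lateral boundary of $\Omega'$, which consists of arcs of $f$ near which $g=f$. Along them, $\tau+t$ varies by less than $\delta/2$ during a time $T$. Hence those starting in $Y_U$ stay in $\Omega'$ on $[0,T]$. Likewise, for $t\in[0,T]$, each $x\in\Omega$ with $|\tau(x)+t-T|<\delta/2$ lies in $\phi^g_t(Y_U)$.

Let $\chi$ be smooth and decrease from $1$ to $0$ within $(-\delta/2,\delta/2)$. Differentiate $\chi(\tau(\phi^g_t(x_0))+t-T)$ in $t$, integrate, and change variables:
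\[
\int_{Y_U}\left[\chi(\tau-T)-\chi(\tau\circ\phi^g_T)\right]dx_0
=-\int_\Omega\int_0^T\chi'(\tau+t-T)\,\rho^g_t\,\nabla\tau^\top(g-f)\,dt\,dx.
\]
Let $-\chi'$ tend to the Dirac mass at $0$. The left-hand side tends to $\varsigma$ times the difference of volumes. The right-hand side tends to $\int_\Omega\rho^g_{T-\tau}\nabla\tau^\top(g-f)$, because $\rho^g_t(x)$ is bounded and continuous in $t$.
\end{proof}

Fix a patch and $\vartheta\in(0,1)$. Put $\beta=1/\kappa$ and $h=N^{-1/n}$, and let $Z$ be the set of sample positions of $D_N$. Limits refer to $N\to\infty$.

\paragraph{Step 1: freezing the coefficients.}
Let $\bar r=\min\{(1-\vartheta)^{-1},(\beta\Delta/(\omega_n\lambda))^{1/n}\}$, with $\bar r=0$ where $\Delta=0$. For $\|A\|<1$, set $\gamma_A=(1-\vartheta^2)(1-\|A\|^2)/8$. Fix a countable dense set of quadruples $(A,q,r,\ell)$ with $\|A\|<1$, $\|q\|=1$ and $r,\ell>0$. For almost every $x\in\Omega$ with $\Delta(x)>0$, one of them satisfies
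\begin{subequations}
\begin{align}
\|f(x')-f(x)-A(x'-x)\|&\le\gamma_A\|x'-x\|\quad\text{whenever }\|x'-x\|\le\ell,\label{eq:fa}\\
\omega_nr^n\lambda(x)&\le\beta\det S_A,\label{eq:fb}\\
r\,P(x)^\top S_{A^\top}q&\ge\vartheta\,\bar r(x)\,m_U(x).\label{eq:fc}
\end{align}
\end{subequations}
Indeed, take $A$ close to $\nabla f(x)$, $q$ close to the direction of $S_{A(x)^\top}P(x)$, $r$ slightly below $\bar r(x)$, and $\ell$ small.

Sort these points according to the first quadruple that works, and discard a null set carrying the singular part of $\mu$. By inner regularity there are finitely many disjoint compact sets $E_j\subset\Omega$, each with a single quadruple $(A_j,q_j,r_j,\ell_j)$, such that
\begin{equation}\label{eq:w}
w\triangleq\sum_j\mathbf 1_{E_j}\,r_jP^\top S_{A_j^\top}q_j\ge0\qquad\text{satisfies}\qquad\int w\ge\vartheta^2\int_\Omega\bar r\,m_U.
\end{equation}
Let $E=\bigcup_jE_j$ and $\ell=\min_j\ell_j$. None of these objects depends on $N$.

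\paragraph{Step 2: a model with the prescribed Lipschitz bound.}
Fix $j$ and omit it from the notation. Define $\varphi:\R^n\to\R$ by the scalar equation
\begin{equation}\label{eq:phi}
\varphi(x)=\vartheta\min\left\{rh,\ \min_{z\in Z}\|S_A(x-z)-\varphi(x)A^\top q\|\right\}.
\end{equation}
The right-hand side is a contraction in $\varphi(x)$, so the solution is unique. It vanishes on $Z$.

For $\xi=x-x'$ and $d=(\varphi(x)-\varphi(x'))q$, equation~\eqref{eq:phi} gives $\|d\|\le\vartheta\|S_A\xi-A^\top d\|$. Thus $\varphi$ is Lipschitz and $\|S_A\xi\|\le2\|S_A\xi-A^\top d\|$. By Lemma~\ref{lem:dilation},
\begin{equation}\label{eq:contract}
\|A\xi+S_{A^\top}d\|^2\le\|\xi\|^2-\tfrac14(1-\vartheta^2)\|S_A\xi\|^2\le(1-\gamma_A)^2\|\xi\|^2.
\end{equation}

Let $c=\min_j(1-\|A_j\|-\gamma_{A_j})>0$ and $K=2\max_jr_j/c$. Define
\[
g=f+\varphi_jS_{A_j^\top}q_j\ \text{ on }E_j,\qquad g=f\ \text{ on }Z\cup(\R^n\setminus E^{Kh}).
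\]
Take $N$ so large that $Kh$ is smaller than $\ell$ and than the distances between the $E_j$. To check that $g$ is $1$-Lipschitz on its domain, it suffices to consider pairs $x,x'$ with $x\in E_j$.
\begin{itemize}
\item If $\|x-x'\|<Kh$, then $x'\in E_j\cup Z$, and~\eqref{eq:fa} with~\eqref{eq:contract} gives the claim.
\item Otherwise, apply~\eqref{eq:fa} on the first length $Kh$ of the segment from $x$ to $x'$, and the Lipschitz bound on the rest. This gives $\|f(x)-f(x')\|\le\|x-x'\|-cKh$. At both points $\|g-f\|\le cKh/2$.
\end{itemize}
Kirszbraun's theorem extends $g$ to an element of $\cF_{D_N}$. It satisfies $\|g-f\|_\infty=O(h)$, and Lemma~\ref{lem:volume} applies to it for large $N$. The collar $H=E^{Kh}\setminus E$ has vanishing volume, because $E$ is compact.

\paragraph{Step 3: the samples restrain $g$ only on a small set.}
Put $\psi=\varphi_j/(\vartheta r_jh)\in[0,1]$ on $E_j$, and $W_s=\{x\in E\mid\psi(x)<s\}$ for $0<s\le1$. The left-hand side of~\eqref{eq:phi} minus its right-hand side is strictly increasing in the unknown. Evaluating it at $s\vartheta r_jh$ shows that each $x\in W_s\cap E_j$ satisfies
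\[
\|S_{A_j}(x-z)-s\vartheta r_jhA_j^\top q_j\|<sr_jh\quad\text{for some }z\in Z.
\]
For each $z$, this defines an ellipsoid within distance $O(h)$ of $z$, of volume $\omega_ns^nr_j^n/(N\det S_{A_j})$. For compact $F\subset E_j$, vague convergence and~\eqref{eq:fb} give
\[
\limsup\vol(W_s\cap F)\le\frac{\omega_ns^nr_j^n}{\det S_{A_j}}\,\mu(F)\le s^n\beta\vol(F).
\]
Inner regularity and approximation by simple functions extend this to
\begin{equation}\label{eq:thin}
\limsup\int_{W_s}u\le s^n\beta\int u\qquad\text{for every nonnegative }u\in L^1(\R^n).
\end{equation}

\paragraph{Step 4: trajectories of $g$ do not concentrate on that set.}
Almost everywhere on $E_j$, the matrix $\nabla g-\nabla f=S_{A_j^\top}q_j\nabla\varphi_j^\top$ has rank at most one and norm at most $2$. Its trace is thus at most $2$, whatever the dimension. It vanishes almost everywhere on $E_j\setminus W_1$, where $\varphi_j$ is constant. Therefore, almost everywhere,
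\[
\dv g\le\dv f+2\cdot\mathbf 1_{W_1}+2n\,\mathbf 1_H.
\]
Define
\begin{align*}
B_t(x)&=\int_0^t\mathbf 1_{W_1}(\phi^g_{-s}(x))\,ds,\\
\epsilon_N(x)&=\int_0^T\Big(\big|\dv f(\phi^g_{-s}(x))-\dv f(\phi_{-s}(x))\big|+2n\,\mathbf 1_H(\phi^g_{-s}(x))\Big)ds.
\end{align*}
By Lemma~\ref{lem:flows}(b), $\epsilon_N\to0$ in $L^1_{\rm loc}$. By Lemma~\ref{lem:flows}(a),
\begin{equation}\label{eq:density}
\rho^g_t/\rho_t\ge e^{-2B_t-\epsilon_N}\ge e^{-2B_t}-\epsilon_N\qquad(0\le t\le T).
\end{equation}
Differentiate $e^{-2B_t}$ in $t$, use~\eqref{eq:density}, and change variables:
\begin{align*}
\int w\,(1-e^{-2B_T})&=2\int_0^T\!\!\int w\,e^{-2B_t}\,(\mathbf 1_{W_1}\circ\phi^g_{-t})\,dx\,dt\\
&\le2\int_0^T\!\!\int\frac w{\rho_t}\,\rho^g_t\,(\mathbf 1_{W_1}\circ\phi^g_{-t})\,dx\,dt+o(1)\\
&=2\int_0^T\!\!\int_{W_1}\frac w{\rho_t}\circ\phi^g_t\;dx\,dt+o(1).
\end{align*}
By Lemma~\ref{lem:flows}(b), the last integrand tends in $L^1$ to $(w/\rho_t)\circ\phi_t$, whose integral over $\R^n$ is $\int w$. Inequality~\eqref{eq:thin} and the reverse Fatou lemma then give
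\begin{equation}\label{eq:B}
\limsup\int w\,(1-e^{-2B_T})\le2\beta T\int w.
\end{equation}

\paragraph{Step 5: the lost volume.}
In Lemma~\ref{lem:volume}, the collar contributes $o(h)$, and $P^\top(g-f)=\vartheta h\psi w$ on $E$. By~\eqref{eq:density} and $B_{T-\tau}\le B_T$,
\[
\vol\big(Y_U\cap X_0(f)\setminus X_0(g)\big)\ge\vartheta h\int_Ee^{-2B_T}\psi\,w-o(h).
\]
On $E$ one has $e^{-2B_T}\psi\ge1-\int_0^1\mathbf 1_{W_s}\,ds-(1-e^{-2B_T})$. With~\eqref{eq:thin}, \eqref{eq:B} and~\eqref{eq:w}, this yields
\begin{align*}
\liminf h^{-1}\vol\big(Y_U\cap X_0(f)\setminus X_0(g)\big)
&\ge\vartheta\left(1-\frac\beta{n+1}-2\beta T\right)\int w\\
&\ge\vartheta^3\frac n{n+1}\int_\Omega\bar r\,m_U.
\end{align*}
Using $-q_j$ in Step~2, with the same $w$, gives the same bound for $Y_U\cap X_0(g)\setminus X_0(f)$.

\paragraph{Step 6: summing over patches.}
By Assumption~\ref{asm:generic}, for almost every $b\in\Sigma$ the locally injective map $\Xi$ is injective on $\{b\}\times[0,T]$, hence on a neighbourhood of it. Small balls of $\Sigma$ around $b$ are therefore patches. By Vitali's theorem, countably many patches with disjoint closures cover almost all of $\Sigma$, and then $m=\sum_Um_U$ almost everywhere.

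For finitely many of them and small $\delta$, the sets $Y_U$ are disjoint, so the bounds of Step~5 add up in both terms defining $\ea$. Letting the number of patches grow and $\vartheta\to1$ proves~\eqref{eq:lower} by monotone convergence.

If the target is trapping, no trajectory crosses $\partial X_T$ twice. Every relatively compact open subset of $\Sigma$ is then a patch. Exhausting $\Sigma$ by such sets proves the statement for a single model.\hfill$\square$

\section{Upper bound for the relaxation}\label{app:upper}

This appendix proves Proposition~\ref{prop:upper}. The rule has an integer parameter $k\ge2$, chosen at the end. Fix a cube $Q$ with $X\subset\inte Q$, and the set $\Lambda$ of centres of a periodic covering by unit balls, of density at most $\theta_n+1/k$.

Replace $M$ with $(1+1/k)M$, which can only increase $\ec$, and rescale time so that this new bound is $1$. Then $\|\nabla f\|\le k/(k+1)$. Write $m_k$, $\Delta_k$, $J_k$ for the resulting quantities. Let $r(x)$ be the projection of $(\Delta_k/m_k)^{1/(n+1)}$ on $[1/k,k]$, and put $G(x)=S_{A(x)}/r(x)$. The eigenvalues of $G$ lie between positive constants depending on $k$, and
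\begin{equation}\label{eq:clip}
\int m_kr\le J_k+\frac1k\int m_k,\qquad\int_Q\det G\le J_k+\frac{\vol Q}{k^n}.
\end{equation}

\paragraph{First round.}
Sample $f$ on the grid $N^{-1/(2n)}\mathbb Z^n\cap[-\ln N,\ln N]^n$, which has $o(N)$ points. Extend these values with Lipschitz constant $k/(k+1)$, and mollify at scale $N^{-1/(4n)}$ to obtain $\hat f$. Compute $\hat m_k$ and $\hat G$ from $\hat f$ by the formulas for $m_k$ and $G$.

Define $\hat\cN$ like $\cN$, with the flow of $\hat f$ and with the condition $|\hat f^\top\nu|\le1/\ln N$ in place of tangency. Let $\delta\le1$ be the largest number with $\vol(\hat\cN^{2\delta})\le k^{-n-1}$.

\paragraph{Second round.}
Define $h$ by
\begin{equation}\label{eq:h}
\omega_nNh^n=(\theta_n+2/k)\int_Q\det\hat G+2^n/k.
\end{equation}
Divide $Q$ into equal cubes with side of order $\sqrt h$, and let $\bar G$ be the average of $\hat G$ on each. For each cube, sample the points $z\in h\bar G^{-1}\Lambda$ whose ellipsoid $\{x\mid\|\bar G(x-z)\|\le h\}$ meets the cube. These ellipsoids cover the cube. Also sample a maximal $(h/k)$-separated subset of $\hat\cN^\delta$. If the construction is undefined or exceeds the budget, stop early.

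\paragraph{Step 1: consistency and budget.}
It suffices to bound the error along a further subsequence of any given subsequence, so we pass to subsequences freely. On compact sets, $\hat f-f=O(N^{-1/(4n)})$, and $\nabla\hat f$ differs from the mollification of $\nabla f$ by the same order. Thus $\nabla\hat f\to\nabla f$ in $L^1_{\rm loc}$. Lemma~\ref{lem:flows}(b) and the variational equation give
\[
\sup_{|t|\le T}\|\nabla\phi^{\hat f}_t-\nabla\phi_t\|\to0\quad\text{in }L^1_{\rm loc}.
\]
We may assume that both limits hold almost everywhere.

For almost every $x$, the arc $(\phi_t(x))_{|t|\le T}$ avoids $\cT$, and neither $x$ nor $\phi_T(x)$ lies on $\partial X_T$. Moreover, by Assumption~\ref{asm:generic}, none of its crossing points $b\in\partial X_T$ has $\phi_{-T}(b)\in\partial X$. The crossings are then finite in number and transversal. They persist under small uniform perturbations of $f$, as does their membership or non-membership of $\Sigma$. Hence $\hat m_k\to m_k$ almost everywhere.

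It follows that $\hat G\to G$ and $\bar G\to G$ in $L^1(Q)$. After a further extraction, almost every $x\in Q$ satisfies
\begin{equation}\label{eq:good}
\bar G(x)\to G(x),\quad\text{and }x\text{ is eventually farther than }h^{3/4}\text{ from all cube faces.}
\end{equation}

Also $\hat\cN\to\cN$ in the Hausdorff sense, or both are eventually empty. By Lemma~\ref{lem:flows}(d), $\delta$ stays bounded away from zero, and $\hat\cN^\delta$ eventually contains a fixed open neighbourhood $O$ of $\cN$.

The cubes receive at most $(1+o(1))(\theta_n+1/k)(\omega_nh^n)^{-1}\int_Q\det G$ samples. By comparing volumes, the separated set has at most $2^n/(k\omega_nh^n)$ points. By~\eqref{eq:h}, the construction is completed within the budget for large $N$. Call the dataset $D$.

\paragraph{Step 2: the local uncertainty.}
Every point of $Q$ is within $O(h)$ of a sample, so $\|y-f(x')\|=O(h)$ for $x'\in Q$ and $y\in F_D(x')$. Let $x$ be a differentiability point of $f$ satisfying~\eqref{eq:good}, and put $A=\nabla f(x)$. For $\|x'-x\|=O(h)$, write $y=f(x')+S_{A^\top}d$, with $d=O(h)$.

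The point $x'-S_A^{-1}A^\top d$ lies in the same cube as $x$. Hence some sample $z$ satisfies
\[
\|S_A(x'-z)-A^\top d\|\le(r(x)+o(1))h.
\]
By differentiability at $x$, $y-f(z)=A(x'-z)+S_{A^\top}d+o(h)$. Since $\|y-f(z)\|\le\|x'-z\|$, Lemma~\ref{lem:dilation} gives $\|d\|\le(r(x)+o(1))h$. Therefore, uniformly over such $x'$ and $y$,
\begin{equation}\label{eq:local}
|p^\top(y-f(x'))|\le(r(x)+o(1))\,h\,\|S_{A^\top}p\|\qquad\text{for all }p\in\R^n.
\end{equation}

\paragraph{Step 3: exceptional states.}
Call $x_0$ \emph{misclassified} if it belongs to $X_0(f)\setminus X_0^\star(D)$ or to $X_0(D)\setminus X_0(f)$. It then has a \emph{witness}: a solution $\zeta$ of~\eqref{eq:inclusion} from $x_0$ that differs in admissibility from the true trajectory. One of the two curves stays in $X$. By Gr\"onwall's lemma, both stay in $Q$, at distance $O(h)$ from each other. In particular, misclassified states accumulate only on the compact set $X_0(f)$.

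A trajectory on $[0,T]$ that meets $\cT$ lies in $\cN$. The states with such a trajectory have an open neighbourhood $V$ whose trajectories stay in a compact subset of $O$. On $O$, velocity errors are at most $2h/k$. By Gr\"onwall's lemma and Lemma~\ref{lem:crude}, the misclassified states in $V$ have volume at most $2C_0Te^Th/k$ for large $N$.

\paragraph{Step 4: the remaining states.}
Trajectories from the compact set $Y=X_0(f)\setminus V$ avoid $\cT$. They can meet $\partial X$ only at time $0$, entering transversally. For large $N$, a misclassified state $x_0\notin V$ lies in $X$ and close to $Y$, so its trajectory and its witness both stay in $X$. Exactly one of them ends in $X_T$. Consequently
\[
x_0=\phi_{s-T}(b),\qquad|s|=O(h),\qquad b\in\Sigma',
\]
where $\Sigma'\subset\partial X_T$ is a fixed compact set whose backward arcs of duration $T$ avoid $\cT$. By Assumption~\ref{asm:generic}, the backward arc of almost every $b\in\Sigma'\setminus\Sigma$ leaves $X$. Such a point $b$ eventually corresponds to no misclassified state.

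Almost every $b\in\Sigma'\cap\Sigma$ is regular and such that $\Xi(b,t)$ satisfies~\eqref{eq:good} for almost every $t$. Fix such a point. The witness stays within $O(h)$ of the trajectory ending at $b$. Linearising along that trajectory as in Lemma~\ref{lem:flows}(a) gives, with $p$ as in~\eqref{eq:area},
\[
\nu(b)^\top(\zeta(T)-b)=s\,f(b)^\top\nu(b)+\int_0^Tp^\top\big(\dot\zeta-f(\zeta)\big)(T-t)\,dt+o(h).
\]
The points $\zeta(T)$ and $\phi_s(b)$ lie on different sides of $\partial X_T$, which is $C^2$ near $b$. By~\eqref{eq:local} and dominated convergence,
\[
|s|\,|f(b)^\top\nu(b)|\le h\int_0^Tr(x)\,\|S_{A(x)^\top}p\|\,dt+o(h),\qquad x=\Xi(b,t).
\]
Inner errors correspond to one sign of $s$, and outer errors to the other. Integrate over $s$ and $b$ with the Jacobian of Lemma~\ref{lem:flows}(c). Since $s/h$ is uniformly bounded, the reverse Fatou lemma applies. With~\eqref{eq:area} and Step~3, it gives
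\[
\limsup h^{-1}\ec(D)\le\int m_kr+2C_0Te^T/k.
\]

\paragraph{Step 5: choice of $k$.}
Together with~\eqref{eq:clip} and~\eqref{eq:h}, this proves
\[
\limsup_{N\to\infty}N^{1/n}\ec(D)\le\left(\frac{(\theta_n+2/k)J_k+C/k}{\omega_n}\right)^{1/n}\left(J_k+\frac Ck\right),
\]
where $C$ depends only on $M$, $T$, $X$, $X_T$ and $\|f(0)\|$. By~\eqref{eq:area}, $\int m_k$ is bounded and $\int|m_k-m|\to0$ as $k\to\infty$, uniformly in $f$. Also $\Delta_k\to\Delta$ uniformly. Hence $J_k$ is bounded and tends to $J$, uniformly in $f$.

The right-hand side is therefore at most $(\theta_n\cK)^{1/n}+\eta$ once $k$ exceeds a threshold depending only on $\eta$, $M$, $T$, $X$, $X_T$ and $\|f(0)\|$. The positions of the first round do not depend on $k$ and include the origin, so the rule can fix $k$ after that round.\hfill$\square$

\end{document}
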